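# Sharper Bounds on Codes Correcting a Linear Number of Adjacent Transpositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $q$-ary codes of length $n$ correcting $t=\tau n$ pairwise disjoint adjacent transpositions, and tighten the rate bounds of Kovačević, Kiah and Goyal from both sides. The main result is an explicit Elias-type upper bound that is strictly smaller than their run-based bound for every $q\ge2$ and $0<\tau\le1/2$. We also show that any upper bound on the zero-error capacity obtained from a covering by balls already holds for $\tau\ge1/4$. In the binary case, a variant of this argument places the optimal rate between $0.6536$ and $2/3$ for all $\tau\ge0.106$. On the achievability side, we strictly improve their Gilbert–Varshamov bound for every $q\ge2$ and $0<\tau\le1/2$, and their zero-error lower bound for every $q\ge4$. At $\tau=1/5$, the gap between the explicit bounds is more than halved for each $2\le q\le8$.

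**Keywords:** error correction · adjacent transposition · limited permutation channel · zero-error capacity · Elias bound · Plotkin bound

**MSC 2020:** 94B25, 94B50, 94B65

## 1 Introduction and preliminaries

Neighboring symbols can change places through a typing mistake, timing jitter in a recording device, or one packet overtaking another. A basic worst-case model for such events lets the channel swap disjoint pairs of adjacent symbols. This is the $\ell_\infty$-limited permutation channel of radius one [2]. Kovačević, Kiah and Goyal [1] bounded the optimal code rate when the number of swaps is linear in the block-length, and asked for a sharper converse. We give one, and improve their lower bounds as well.

The rest of this section fixes the model and recalls the known bounds. Section 2 contains three estimates for transposition balls. Section 3 derives a Gilbert–Varshamov bound (Section 3.1), a zero-error construction (Section 3.2), and two upper bounds. The first upper bound, our main result, comes from a weighted packing by balls whose radius exceeds the number of correctable errors (Section 3.3). The second transfers covering bounds from the zero-error problem to smaller error fractions (Section 3.4). Section 4 describes what remains open.

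### 1.1 Model description and basic definitions

Let $q\ge2$ and $\mathbb Z_q=\{0,\dots,q-1\}$. A set of locations $M\subseteq\{1,\dots,n-1\}$ is *admissible* if it contains no two consecutive integers. For $x\in\mathbb Z_q^n$, the string $\sigma_Mx$ is obtained by exchanging $x_i$ and $x_{i+1}$ for all $i\in M$. Put
$$B(x;t)=\{\sigma_Mx: M\text{ admissible},\ |M|\le t\},\qquad B(x)=B(x;\lfloor n/2\rfloor).$$
Each $\sigma_M$ is an involution, so $z\in B(x;t)$ if and only if $x\in B(z;t)$.

Write $\partial x=\{i:x_i\ne x_{i+1}\}$ for the set of run boundaries of $x$. An admissible set is *effective* for $x$ if it is contained in $\partial x$. Clearly $\sigma_Mx=\sigma_{M\cap\partial x}x$.

As observed in [1], distinct effective sets $M,M'$ give distinct outputs. Indeed, let $i$ be the least element of $M\triangle M'$. Then position $i$ holds $x_{i+1}$ in one output and $x_i$ in the other.

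A code $\mathcal C\subseteq\mathbb Z_q^n$ *corrects $t$ transpositions* if the balls $B(x;t)$, $x\in\mathcal C$, are pairwise disjoint. For $t=\lfloor n/2\rfloor$ it is called a *zero-error code*. Let $M_q^\star(n;t)$ be the largest size of a code correcting $t$ transpositions, and put
$$R_q^\star(\tau)=\limsup_{n\to\infty}\frac1n\log_2M_q^\star(n;\lfloor\tau n\rfloor),\qquad0\le\tau\le\tfrac12 .$$
This function is nonincreasing, and $R_q^\star(1/2)$ is the zero-error capacity.

### 1.2 Prior work

Theorem 1 of [1] is a generalized Gilbert–Varshamov bound, which we denote by $R_q^{\rm GV}(\tau)$. For $q=2$, see also [6].

For the zero-error problem, Chee et al. [3] obtained the rate $\frac12\log_2(\lfloor q/2\rfloor\lceil q/2\rceil)$ from two classes of symbols. Ben Shimon and Zabokritskiy obtained $0.653618$ for $q=2$ [4] and $1.074204$ for $q=3$ [5]. They also introduced a run-wise lifting construction for growing alphabets [5]. For $4\le q\le8$, the best explicit rates we know of are those of the computer-verified template family in [1, Theorem 2].

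The run-based converse [1, Theorem 3] states that
$$R_q^\star(\tau)\le U_q(\tau):=\inf_{0<\mu\le1-1/q}\max\{A_q(\mu),\ \log_2q-\Gamma(\mu,\tau)\},\tag{1}$$
where $H$ is the binary entropy function and
$$A_q(\mu)=H(\mu)+\mu\log_2(q-1),\qquad\Gamma(\mu,\tau)=\max_{0\le\theta\le\min\{\tau,\mu/2\}}(\mu-\theta)H\Big(\frac{\theta}{\mu-\theta}\Big).$$
The latest version of [1] determines the order of $M_q^\star(n;t)$ for fixed $q$ and $t$. It also adds a second converse, obtained by shortening a code until it must correct every pattern. That argument gives
$$R_q^\star(\tau)\le\gamma+(1-2\tau)(\log_2q-\gamma)\tag{2}$$
for any upper bound $\gamma$ on the zero-error capacity.

If $K$ balls $B(z)$ cover $\mathbb Z_q^\ell$, one may take $\gamma=\frac1\ell\log_2K$. A covering with $\ell=3$ is given in [2], and better ones with $\ell=6$ and $\ell=18$ in [5]. For $q=4$, the last of these has $K=550^3-24$, so $\gamma=1.517214\ldots$.

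Our converses adapt classical arguments of Johnson [7], Elias and Bassalygo [8], and Plotkin [9]. Weighting the outputs of a nonuniform channel is the idea behind generalized sphere-packing bounds [10, 11]. Dalai [12] gave an Elias bound that allows infinite distances, for distances that are additive over the coordinates.

### 1.3 Notation and conventions

From now on $\log=\log_2$ and $y^+=\max\{y,0\}$. We use the functions
$$g(w)=\frac{1+\sqrt{1+4w}}2,\qquad J(\tau)=\frac{1-\sqrt{(1-4\tau)^+}}2,$$
and write $\varphi=g(1)$ for the golden ratio. Note that $g(w)^2=g(w)+w$. For $0\le\tau\le1/2$ we have $J(\tau)(1-J(\tau))\le\tau\le J(\tau)$.

For $w>0$, let $Z_n(w)=\sum_Mw^{|M|}=\sum_k\binom{n-k}kw^k$, where $M$ runs over all admissible sets. From $Z_0=Z_1=1$ and $Z_n=Z_{n-1}+wZ_{n-2}$ we get
$$g(w)^{n-1}\le Z_n(w)\le g(w)^n.\tag{3}$$

In the tables, lower bounds are rounded down and upper bounds are rounded up.

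## 2 Properties of transposition balls

We begin by counting intersecting balls. For $0<w\le1$, put $\omega=(1-1/q)w$ and let $\Lambda=\Lambda_q(w)$ be the positive root of
$$X^3=(1+\omega)X^2+\omega^2 .$$
Then $\Lambda>1+\omega$, and the equation can be rewritten as
$$\Lambda^2=\Lambda+\omega+\frac{2\omega^2}{\Lambda-\omega}=\Lambda+\omega+2\sum_{k\ge2}\omega^k\Lambda^{1-k}.\tag{4}$$

**Proposition 1.** *For $0<w\le1$, at most $(q\Lambda_q(w))^nw^{-2t}$ ordered pairs $x,y\in\mathbb Z_q^n$ satisfy $B(x;t)\cap B(y;t)\neq\varnothing$.*

*Proof.* Write such a pair as $x=\sigma_Mz$, $y=\sigma_Nz$. Choose the triple $(z,M,N)$ to minimize first $|M|+|N|$ and then $|N|$. Then $|M|+|N|\le2t$, and the triple has three properties.

- Both sets are effective for $z$, since an ineffective location could be deleted.
- The sets are disjoint, since a common location could be applied to $z$ and deleted from both.
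- Every element of $N$ is adjacent to an element of $M$. Otherwise it could be applied to $z$ and moved from $N$ to $M$.

Let $q^nW_n$ be the sum of $w^{|M|+|N|}$ over all triples with these properties. Cut $z$ at every location outside $M\cup N$. A resulting piece of length $k+1$ can be filled with symbols in $q(q-1)^k$ ways. Its $k$ inner locations alternate between $M$ and $N$, which leaves one choice if $k\le1$ and two if $k\ge2$. Hence
$$W_n=W_{n-1}+\omega W_{n-2}+2\sum_{k\ge2}\omega^kW_{n-k-1},$$
with $W_0=1$ and $W_n=0$ for $n<0$. Induction and (4) give $W_n\le\Lambda^n$. Each pair being counted contributes at least $w^{2t}$ to $q^nW_n$. ∎

The next statement is a Johnson bound for transpositions.

**Proposition 2.** *Let $\mathcal C\subseteq\mathbb Z_q^n$ correct $t$ transpositions, and let $z\in\mathbb Z_q^n$.*

*(a) If $r\le nJ(t/n)$, then $|\mathcal C\cap B(z;r)|\le n(t+1)$.*

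*(b) If $D$ is a set of at most $4t$ locations, then at most $n(t+1)$ codewords have the form $\sigma_Mz$ with $M\subseteq D$.*

*Proof.* Let $D$ be any set of at most $m$ locations, where $m>0$, and suppose that $k(1-k/m)\le t$. We claim that at most $t+1$ codewords have the form $\sigma_Mz$ with $M\subseteq D$ and $|M|=k$.

Let $x^{(j)}=\sigma_{M_j}z$, $1\le j\le K$, be distinct such codewords. For $j\ne l$,
$$\sigma_{M_j\setminus M_l}\,x^{(j)}=\sigma_{M_j\cap M_l}\,z=\sigma_{M_l\setminus M_j}\,x^{(l)}.$$
The two differences have equal size, so that size is at least $t+1$.

Let $d_i$ be the number of sets $M_j$ containing $i$. Since $\sum_id_i=Kk$, the Cauchy–Schwarz inequality gives
$$K(K-1)(t+1)\le\sum_{j,l}|M_j\setminus M_l|=\sum_{i\in D}d_i(K-d_i)\le K^2k\Big(1-\frac km\Big)\le K^2t .$$
Thus $K\le t+1$, as claimed.

In (a), the claim applies with $m=n$ to every $k\le r$. In (b), it applies with $m=4t$ to every $k$, the case $t=0$ being trivial. There are at most $\lfloor n/2\rfloor+1\le n$ values of $k$. ∎

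A string with few runs has a small ball, because most transpositions leave it unchanged. To compensate, we weight each output by the ineffective transpositions that it could conceal:
$$Q_w(z)=\sum_{E\text{ admissible},\ E\cap\partial z=\varnothing}w^{|E|}.$$

**Proposition 3.** *Let $n\ge2$.*

*(a) For every $w>0$, $\ \sum_{z\in\mathbb Z_q^n}Q_w(z)\le\big(q\,g(w/q)\big)^n$.*

*(b) Let $r>2\sqrt n$ be an integer. For every $x\in\mathbb Z_q^n$ there is $w\in(0,1]$, depending only on $n$, $r$ and $|\partial x|$, such that*
$$\sum_{z\in B(x;r)}Q_w(z)\ge\tfrac14\,g(w)^n\,w^{4\sqrt n-r}.$$

*Proof.* (a) An admissible set $E$ is disjoint from $\partial z$ for exactly $q^{n-|E|}$ strings $z$. The sum therefore equals $q^nZ_n(w/q)$, and (3) applies.

(b) For $w\in(0,1]$, write $g=g(w)$ and $p=w/g^2=1-1/g<1/2$. Let $\xi_1,\dots,\xi_{n-1}$ be the stationary binary Markov chain in which $0$ is followed by $1$ with probability $p$, and $1$ is always followed by $0$. Thus $\Pr(\xi_i=1)=\pi:=p/(1+p)$. The random set $M=\{i:\xi_i=1\}$ is admissible.

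Each allowed transition $a\to b$ has probability $w^bg^{a-b-1}$, and $\Pr(\xi_1=a)\le w^ag^{-2a}$. Multiplying, we find that for every admissible $M_0$,
$$\Pr(M=M_0)\le w^{|M_0|}g^{2-n}.\tag{5}$$

Let $Y=|M\cap\partial x|$. The transition matrix has eigenvalues $1$ and $-p$, so $\operatorname{Cov}(\xi_i,\xi_j)=\pi(1-\pi)(-p)^{|i-j|}$. Consequently
$$\mathbb EY=\pi|\partial x|,\qquad\operatorname{Var}Y\le\frac n4\cdot\frac{1+p}{1-p}\le n .$$

If $\mathbb EY\le r-2\sqrt n$ at $w=1$, choose $w=1$. Otherwise choose $w\in(0,1)$ with $\mathbb EY=r-2\sqrt n$. This is possible because $\pi$ is continuous in $w$ and tends to $0$ with $w$. In both cases, Chebyshev's inequality shows that with probability at least $3/4$,
$$Y\le r\qquad\text{and}\qquad w^Y\le w^{r-4\sqrt n}.\tag{6}$$

Map $M$ to the pair $(z,E)=(\sigma_Mx,\ M\setminus\partial x)$. This map is injective, because $z$ determines the effective set $M\cap\partial x$. The set $E$ is admissible and disjoint from $\partial z$, and $|M|=Y+|E|$. When (6) holds, we also have $z\in B(x;r)$. Summing (5) over the event (6) therefore gives
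$$\frac34\le g^{2-n}\,w^{r-4\sqrt n}\sum_{z\in B(x;r)}Q_w(z).$$
Since $g^2\le\varphi^2<3$, the assertion follows. ∎

## 3 Bounds on codes correcting $t=\tau n$ transpositions

### 3.1 A refined Gilbert–Varshamov bound

**Theorem 1.** *For every $q\ge2$ and $0<\tau\le1/2$,*
$$R_q^\star(\tau)\ \ge\ \max_{0<w\le1}\Big\{\log\frac q{\Lambda_q(w)}+2\tau\log w\Big\}\ >\ R_q^{\rm GV}(\tau).$$

*Proof.* As in [1, 13], Turán's theorem shows that $M_q^\star(n;t)$ is at least $q^{2n}$ divided by the number of ordered pairs with intersecting balls. Proposition 1 then gives the first inequality.

For the second, recall that $R_q^{\rm GV}(\tau)=2\log q-S$, where $S$ is obtained in [1] as an upper bound on the exponential growth rate of
$$\sum_{k+v\le2t}\binom{n-k}kq^{n-k}(q-1)^k\binom{2k}v,\qquad t=\lfloor\tau n\rfloor .$$
If the summand is multiplied by $w^{k+v}$ and the constraint is dropped, the sum becomes $q^nZ_n(\omega(1+w)^2)$. The exponent of the summand is concave in $(k/n,v/n)$, and $\tau>0$. Lagrange duality and (3) therefore show that the growth rate equals
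$$\min_{0<w\le1}\big\{\log q+\log g\big(\omega(1+w)^2\big)-2\tau\log w\big\}.$$
By (4) and $\Lambda-\omega>1$, we have $\Lambda^2-\Lambda<\omega(1+2\omega)<\omega(1+w)^2$. Hence $\Lambda_q(w)<g(\omega(1+w)^2)$. Applying this at the minimizing $w$ proves the strict inequality. ∎

### 3.2 Zero-error codes from two classes of symbols

We use the idea of run-wise lifting [5]. The alphabet is split into two classes. The sequence of classes is drawn from a binary zero-error code, and each of its runs is filled from a shorter zero-error code.

Our binary code consists of strings whose run lengths are all $1$ modulo $3$. Spacing run lengths by three is a familiar device for binary shift errors; cf. [2]. Allowing only runs of length one gives the rate of [3].

Let $c_m(\ell)$ be the largest size of a zero-error code of length $\ell$ over $m$ symbols, with $c_m(0)=1$, and put
$$F_m(u)=\sum_{j\ge0}c_m(3j+1)\,u^{3j+1}.$$

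**Theorem 2.** *Let $1\le m<q$ and $u>0$. If $F_m(u)F_{q-m}(u)\ge1$, then $R_q^\star(\tau)\ge\log(1/u)$ for all $0\le\tau\le1/2$.*

*Proof.* Call a binary string a *skeleton* if it starts with $0$, has an even number of runs, and all its run lengths are $1$ modulo $3$.

We first show that distinct skeletons $s,s'$ of equal length have no common output. Let $i$ be the first position at which they differ. One of them, say $s$, starts a new run there, while $s'$ continues a run of some bit $b$. The congruence forces $s'_i=s'_{i+1}=s'_{i+2}=b$.

Suppose that the common prefix of length $i-1$ contains $h$ bits different from $b$. Every output of $s'$ has exactly $h$ such bits in its first $i+1$ positions. Every output of $s$ has at least $h+1$ there. So the outputs differ.

Now split $\mathbb Z_q$ into classes $0$ and $1$, of sizes $m$ and $q-m$. For each class and each length, fix an optimal zero-error code. Let $\mathcal D_n$ consist of all strings obtained from a skeleton of length $n$ by replacing each run with a codeword of the same length over the corresponding class.

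Suppose that $x\in\mathcal D_n$ has skeleton $s$ and that $\sigma_Mx$ is received. The classes of the received symbols form the string $\sigma_Ms$. This determines $s$, and then the effective set $M\cap\partial s$. Undo those transpositions. All the remaining ones act inside runs of $s$, so each run can be decoded separately. Thus $\mathcal D_n$ is a zero-error code.

Finally, $\sum_n|\mathcal D_n|u^n=\sum_{k\ge1}(F_m(u)F_{q-m}(u))^k$ diverges. Hence $\limsup_n|\mathcal D_n|^{1/n}\ge1/u$. ∎

To evaluate the bound we need some short codes. The three prefixes used in the next proof appear in [3] for $m=2$, and among the templates of [1] in general.

**Lemma 1.** *For every $m\ge1$,*
$$c_m(1)=m,\quad c_m(2)\ge\binom{m+1}2,\quad c_m(3)\ge\frac{m^3+2m}3,\quad c_m(4)\ge m\binom{m+2}3 .$$
*For $\ell\ge6$,*
$$c_m(\ell)\ge m\,c_m(\ell-3)+m(m-1)\big(c_m(\ell-4)+c_m(\ell-6)\big).$$

*Proof.* Distinct letters denote distinct symbols. Strings of different compositions have disjoint balls.

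For lengths up to three, take one string of each composition, except that three distinct symbols contribute both $\mathtt{abc}$ and $\mathtt{cba}$. For length four, take for each composition the appropriate set among
$$\{\mathtt{aaaa}\},\quad\{\mathtt{aaab},\mathtt{baaa}\},\quad\{\mathtt{aabb},\mathtt{bbaa}\},\quad\{\mathtt{aabc},\mathtt{caab},\mathtt{bcaa}\},\quad\{\mathtt{abcd},\mathtt{cbad},\mathtt{adcb},\mathtt{cdab}\}.$$
Applying the five admissible sets shows that the balls within each set are disjoint. The total number of strings is $m+6\binom m2+9\binom m3+4\binom m4=m\binom{m+2}3$.

For the recurrence, follow each prefix $\mathtt{aaa}$, $\mathtt{abbb}$, $\mathtt{aabbbb}$ by an optimal zero-error code of the remaining length. An output $z$ satisfies, respectively:

- $z_1=z_2=\mathtt a$ and $\mathtt a\in\{z_3,z_4\}$;
- $z_1z_2z_3\in\{\mathtt{abb},\mathtt{bab}\}$ and $z_3\in\{z_4,z_5\}$;
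- $z_1\cdots z_5\in\{\mathtt{aabbb},\mathtt{ababb}\}$.

These cases exclude one another for all choices of the letters, and each determines its letters. So the prefix is known. It ends in two equal symbols, so its last position is altered exactly when an effective transposition crosses its end. Undo that transposition, if present, and decode the suffix. ∎

The lemma gives
$$\begin{aligned}F_2(u)&\ge2u+8u^4+28u^7+104u^{10},\\F_3(u)&\ge3u+30u^4+174u^7+1152u^{10},\\F_4(u)&\ge4u+80u^4+656u^7+6320u^{10}.\end{aligned}$$
Substitution shows that the following values of $u$ satisfy the hypothesis of Theorem 2 with $m=\lfloor q/2\rfloor$.

| $q$ | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| $u$ | 0.3876 | 0.321 | 0.2718 | 0.237 | 0.209 |
| $\log(1/u)$ | 1.367 | 1.639 | 1.879 | 2.077 | 2.258 |
| [1, Theorem 2] | 1.346 | 1.571 | 1.751 | 1.901 | 2.029 |

Since $F_m(u)\ge mu+u^4$, Theorem 2 also strictly improves the two-class rate of [3]. That rate exceeds the template rate for $q\ge9$ [1, Section 3.2]. Hence Theorem 2 improves both bounds for every $q\ge4$.

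### 3.3 An Elias-type upper bound

For $s>0$, define
$$P_q(s)=\max_{0<w\le1}\Big\{\log\frac{q\,g(w/q)}{g(w)}+s\log w\Big\}.\tag{7}$$
The maximum is attained, because the maximand tends to $-\infty$ as $w\to0$. The function $P_q$ is nonincreasing and convex, and so it is continuous on $(0,\infty)$.

**Theorem 3.** *For every $q\ge2$ and $0<\tau\le1/2$,*
$$R_q^\star(\tau)\ \le\ P_q(J(\tau))\ <\ U_q(\tau).$$

*Proof.* Let $\mathcal C\subseteq\mathbb Z_q^n$ correct $t=\lfloor\tau n\rfloor$ transpositions, and put $r=\lfloor nJ(t/n)\rfloor$. For large $n$ we have $r>4\sqrt n$.

Fix $m\in\{0,\dots,n-1\}$ and let $\mathcal C_m=\{x\in\mathcal C:|\partial x|=m\}$. Proposition 3(b) supplies one value of $w$ that serves all of $\mathcal C_m$. By Proposition 2(a), each $z$ lies in at most $n(t+1)$ of the balls $B(x;r)$, $x\in\mathcal C$. Together with Proposition 3(a), this gives
$$\tfrac14|\mathcal C_m|\,g(w)^nw^{4\sqrt n-r}\le\sum_{x\in\mathcal C_m}\ \sum_{z\in B(x;r)}Q_w(z)\le n(t+1)\big(q\,g(w/q)\big)^n .$$
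Using (7) and summing over $m$, we obtain
$$|\mathcal C|\le4n^2(t+1)\,2^{\,nP_q((r-4\sqrt n)/n)}.$$
Since $r/n\to J(\tau)$, the first inequality follows.

For the second inequality, it suffices to prove $P_q(\tau)<U_q(\tau)$, because $J(\tau)\ge\tau$. Let $w$ attain the maximum in (7) for $s=\tau$, and put
$$L=\ln g(w),\qquad\alpha=\frac{\ln g(w/q)}L\in(0,1),\qquad\mu_0=1-\alpha .$$
Then
$$P_q(\tau)=\log q-\mu_0\log g(w)+\tau\log w.\tag{8}$$
We compare this with each of the two terms in (1).

With $p=w/g(w)^2=1-1/g(w)$, Gibbs' inequality gives
$$(\mu-\theta)H\Big(\frac\theta{\mu-\theta}\Big)\le-\theta\log p-(\mu-2\theta)\log(1-p)=\mu\log g(w)-\theta\log w .$$
As $\theta\le\tau$ and $w\le1$, it follows that
$$\log q-\Gamma(\mu,\tau)\ge P_q(\tau)+(\mu_0-\mu)\log g(w).\tag{9}$$

Next we show that $A_q(\mu_0)>P_q(\tau)$. The identity $w=g(w)^2-g(w)$, applied to $w$ and to $w/q$, gives
$$w=L\int_1^2e^{Lv}\,dv,\qquad\frac wq=\alpha L\int_1^2e^{\alpha Lv}\,dv .$$
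Hence $y:=\ln(q\alpha)$ satisfies $0<y\le2\mu_0L$. In particular, $\mu_0<1-1/q$. Consider the relative entropy
$$\Delta:=\big(\log q-A_q(\mu_0)\big)\ln2=\alpha y+\mu_0\ln\frac{\mu_0}{1-1/q}.$$
We claim that $\Delta<\mu_0L$.

If $\alpha<1/2$, then $\Delta\le\alpha y<\mu_0L$.

Suppose that $\alpha\ge1/2$. Applying $\ln v\le v-1$ to both logarithms gives $\Delta\le(e^y-1)^2/(q-1)$. Also $e^y=q\alpha\le\varphi^{2(1-\alpha)}\le\varphi$. For $q=2$ this forces $e^y<1.4$, because $\varphi^{0.6}<1.4$. The increasing function $(e^y-1)^2/y$ is below $0.48$ at $e^y=1.4$ and below $0.8$ at $e^y=\varphi$. So for every $q\ge2$ we get $\Delta\le0.48y<\mu_0L$, which proves the claim.

By the claim and (8), $A_q(\mu_0)>\log q-\mu_0\log g(w)\ge P_q(\tau)$. Choose $\mu_1\in(0,\mu_0)$ with $A_q(\mu_1)>P_q(\tau)$. Use the monotonicity of $A_q$ for $\mu\ge\mu_1$, and use (9) for $\mu\le\mu_1$. This gives
$$U_q(\tau)\ge\min\big\{A_q(\mu_1),\ P_q(\tau)+(\mu_0-\mu_1)\log g(w)\big\}>P_q(\tau).\qquad∎$$

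The bound is easy to evaluate. The derivative of the maximand in (7) with respect to $\log w$ is $s-\eta_q(w)$, where
$$\eta_q(w)=\frac12\Big(\frac1{\sqrt{1+4w/q}}-\frac1{\sqrt{1+4w}}\Big).$$
The sign of $\eta_q'(w)$ is that of $\big(\frac{q+4w}{1+4w}\big)^3-q$, so $\eta_q$ increases on $(0,1]$ when $q\ge4$. For these $q$, the maximizer solves $\eta_q(w)=s$ if $s<\eta_q(1)$, and is $w=1$ otherwise.

For every $q\ge2$ we have $\eta_q(w)<\frac12(1-1/\sqrt5)=J(1/5)$ on $(0,1]$. This gives the following explicit form.

**Corollary 1.** *For every $q\ge2$ and $1/5\le\tau\le1/2$,*
$$R_q^\star(\tau)\le\log\frac{q+\sqrt{q^2+4q}}{1+\sqrt5}<\log\frac{q+1}\varphi .$$

*Remark 1 (The zero-error endpoint).* At $\tau=1/2$, the corollary replaces the term $o(1)$ in the large-alphabet bound $\log(q/\varphi)+o(1)$ of [1, 5] by $\log(1+1/q)$.

It also improves the length-18 covering bound of [5], at least for $q\ge19$. That covering has $V^3-4\binom q2$ balls, where $V$ is the size of a covering of length six. A ball of length six has at most 13 elements, so $V\ge q^6/13$. For $q\ge19$ the covering bound therefore exceeds $\log(0.652q)$, whereas $(q+1)/\varphi<0.651q$. ◆

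### 3.4 A Plotkin-type upper bound

For small alphabets and larger $\tau$, coverings give better results than Theorem 3.

**Theorem 4.** *Let $q\ge2$ and $0\le\tau\le1/2$.*

*(a) If $K$ balls $B(z)$ cover $\mathbb Z_q^\ell$ and $\gamma=\frac1\ell\log K$, then*
$$R_q^\star(\tau)\le\gamma+(1-4\tau)^+(\log q-\gamma).$$

*(b) We have*
$$R_q^\star(\tau)\le\max\Big\{\log q-2\tau\log3,\ \ \frac13\log\frac{q^3+2q}3\Big\}.$$

*Proof.* Let $\mathcal C\subseteq\mathbb Z_q^n$ correct $t=\lfloor\tau n\rfloor$ transpositions.

(a) Put $k=\lfloor\min\{4t,n\}/\ell\rfloor$. Every string has the form $\sigma_Mz$ with $M\subseteq\{1,\dots,k\ell-1\}$, where $z$ consists of $k$ centers of the covering followed by an arbitrary suffix. Proposition 2(b) gives $|\mathcal C|\le n(t+1)K^kq^{n-k\ell}$, and (a) follows.

(b) We use the length-three covering of [2]. It consists of the $q$ constant strings and $T=(q^3-q)/3$ balls of size three. The latter are centered at the strings $\mathtt{aba}$ with $\mathtt a\ne\mathtt b$ and at the strictly monotone triples.

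Put $k=\lfloor n/3\rfloor$. Cover $\mathbb Z_q^n$ by products of $k$ of these sets, each followed by a fixed suffix of length at most two. In a product with $j$ factors of size three, fix the contents of $(j-2t)^+$ such factors. This can be done in at most $1+3^{j-2t}$ ways.

The strings that remain have the form $\sigma_Mz$, with $z$ fixed and $M$ contained in a fixed set of at most $4t$ locations. By Proposition 2(b) and $q+3T=q^3$,
$$|\mathcal C|\le q^2n(t+1)\sum_{j=0}^k\binom kjq^{k-j}T^j\big(1+3^{j-2t}\big)=q^2n(t+1)\big[(q+T)^k+3^{-2t}q^{3k}\big].$$
This proves (b). ∎

For any covering with $\gamma<\log q$, part (a) is strictly smaller than (2) throughout $0<\tau<1/2$. In part (b), the second term is the larger one whenever $\tau\ge1/6$.

For $q=2$, the second term in (b) takes over at $\tau=1/(6\log3)<0.106$. Combined with the binary zero-error codes of [4], this gives
$$0.6536\le R_2^\star(\tau)\le\tfrac23\qquad\text{for }0.106\le\tau\le\tfrac12 .$$
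By comparison, $U_2(\tau)>0.82$ for all $\tau$.

Tables 1 and 2 compare the earlier explicit bounds from [1, 4, 5] with Theorems 1–4. At the listed values of $\tau$, (1) is smaller than (2). A dash means that the earlier bound is not improved.

**Table 1.** Bounds on $R_4^\star(\tau)$, in bits per symbol.

| $\tau$ | 0.05 | 0.10 | 0.15 | 0.25 |
|---|---|---|---|---|
| earlier upper bound | 1.776 | 1.700 | 1.693 | 1.693 |
| new upper bound | 1.734 | 1.593 | 1.529 | 1.518 |
| new lower bound | 1.561 | 1.367 | 1.367 | 1.367 |
| earlier lower bound | 1.553 | 1.346 | 1.346 | 1.346 |

**Table 2.** Bounds on $R_q^\star(1/5)$, in bits per symbol.

| $q$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| earlier upper bound | 0.822 | 1.326 | 1.693 | 1.982 | 2.220 | 2.423 | 2.601 |
| new upper bound | 0.667 | 1.154 | 1.529 | 1.831 | 2.083 | 2.286 | 2.460 |
| new lower bound | – | – | 1.367 | 1.639 | 1.879 | 2.077 | 2.258 |
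| earlier lower bound | 0.653 | 1.074 | 1.346 | 1.571 | 1.751 | 1.901 | 2.029 |

## 4 Conclusion and further work

We have strictly improved the run-based converse and the Gilbert–Varshamov bound of [1] for every alphabet and every positive error fraction, and the zero-error construction of [1] for every $q\ge4$. Disjoint transpositions are a special case of successive ones, so Theorems 3 and 4 also bound codes for the successive model.

The results have three limitations. The zero-error codes of [4, 5] remain the best we know for $q=2,3$. At $\tau=1/2$ we claim no improvement on the covering bounds of [5] for $q<19$. We also do not claim that Theorem 1 improves the binary bound of [6].

The exact value of $R_q^\star(\tau)$ remains open for all $\tau>0$. Since the covering bounds already hold at $\tau=1/4$, it is natural to ask whether $R_q^\star(\tau)$ itself reaches the zero-error capacity at some $\tau<1/2$.
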